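# Strategic Central Limit Theorems for Bandit Problems without Symmetry or Common Variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Feng and Zhang proved a strategic central limit theorem for two arms with a common variance and a symmetric test function that is monotone on each side of its centre. We remove these assumptions. Take finitely many arms with arbitrary means and positive variances, and any nonconstant bounded test function with at most countably many discontinuities. We show that all asymptotically optimal strategies have the same limit distribution, even at the level of paths. A sequence of strategies is asymptotically optimal exactly when it follows a certain threshold rule in all but $o(n)$ rounds. For two arms we give a necessary and sufficient condition for a straight threshold to be optimal, find all slopes that occur, and extend the explicit Bandit density to unequal variances. As applications, we dispense with knowledge of the order of the arms, and show that the $G$-normal expectation of a nonconstant bounded continuous function is attained by exactly one law.

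## 1. Introduction

In a bandit problem a player repeatedly selects one of several arms and collects a random reward from it. Each selection may depend on earlier rewards, so the rewards need not obey the classical central limit theorem.

Chen, Feng and Zhang [7, Theorems 3.2 and 3.3] studied a statistic $T_{n,n}^\theta$, the average reward under a strategy $\theta$ plus its normalized fluctuation. They considered two arms with a common variance, and a test function $\varphi$ that is symmetric about a point $c$ and monotone on $(c,\infty)$. They showed that switching arms along a straight line leads to an explicit limit, the Bandit distribution. When the arms are in the appropriate order, this strategy asymptotically maximizes $E\varphi(T^\theta_{n,n})$. Their theorem suggests three questions.

**(a) Existence.** Is there a strategic central limit theorem for general test functions and general arms?

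**(b) Uniqueness.** Does the limit belong to one specially constructed strategy, or is it shared by all asymptotically optimal strategies?

**(c) Explicit form.** When exactly is a straight threshold optimal?

Bandit problems go back to Thompson [25] and Robbins [22]. The limit of the optimal *value* is well understood through the nonlinear central limit theorems of Peng [21] and Chen and Epstein [4]. Chen, Epstein and Zhang [6] obtained it for any finite set of arms and general continuous test functions. See also Guo and Li [10] for a functional version, and Song [23] for a recent rate in Peng's theorem. Convergence of values does not determine the distribution produced by an optimal strategy.

Results on optimal strategies and their distributions are more restricted. Chen, Epstein and Zhang [5] treated equal means and a class of S-shaped test functions. For zero means and $\varphi\in C_b^2$, Pei, Peng, Yue and Zheng [20] proved that a particular discrete scheme converges to the terminal law of the optimally controlled diffusion, which they call the responsive distribution. In continuous time, McNamara characterized the rewards for which a fixed threshold is optimal in the driftless case [18], and solved the problem with drifts for the indicator of a half-line [19]. Chen, Wu and Zhou [8] computed the transition densities of threshold diffusions.

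Our first result, Theorem 3.1, answers (a) and (b). The obstacle is the set of states at which two arms are equally good. If this set had positive measure, different ways of breaking ties could lead to different limits. We prove that at almost every time it is locally finite.

Our second result, Theorem 3.2 with its corollaries, answers (c). When the variances differ, it requires a differentiable test function. It contains the central limit theorem of [7] and supplies a converse.

Section 2 sets up the model, Section 3 states the results, and Section 4 gives applications. The proofs are in Section 5.

## 2. Basic Settings

There are $K\ge2$ arms. The rewards $W_i^k$, $i\ge1$, $1\le k\le K$, are independent. Those of arm $k$ are identically distributed with mean $\mu_k$ and variance $\sigma_k^2\in(0,\infty)$. We assume that the pairs $(\mu_k,\sigma_k)$ are distinct.

A strategy $\theta=(\vartheta_1,\vartheta_2,\dots)$ selects arm $\vartheta_i$ in round $i$ and receives $Z_i^\theta=W_i^{\vartheta_i}$. We require $\vartheta_i$ to be a measurable function of $Z_1^\theta,\dots,Z_{i-1}^\theta$, and write $\Theta$ for the set of strategies. Fix a scale $\sigma>0$ and put
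$$
T_{m,n}^\theta=\frac1n\sum_{i=1}^mZ_i^\theta+\frac1{\sigma\sqrt n}\sum_{i=1}^m\big(Z_i^\theta-\mu_{\vartheta_i}\big),\qquad 0\le m\le n .
$$
This is the statistic of [7] when $K=2$ and $\sigma_1=\sigma_2=\sigma$. Set
$$
s_k=\sigma_k/\sigma,\qquad a_k=s_k^2/2,\qquad \underline a=\min_ka_k,\qquad \overline a=\max_ka_k,
$$
$$
L_k=\mu_k\partial_x+a_k\partial_x^2,\qquad F(p,r)=\max_k(\mu_kp+a_kr).
$$

Given a sequence $\theta^n=(\vartheta^n_i)_{i\ge1}\in\Theta$, let $X^n$ be the linear interpolation of $m/n\mapsto T^{\theta^n}_{m,n}$ on $[0,1]$. The use of the arms is recorded by $A^n=(A^{n,k})_{k\le K}$, where
$$
A^{n,k}_t=\int_0^tI\{\vartheta^n_{\lfloor ns\rfloor+1}=k\}\,ds .
$$

Let $\mathcal T$ be the class of bounded functions on $\mathbb R$ that have at most countably many discontinuities and are not constant on their set of continuity points. We call $(\theta^n)$ *asymptotically optimal* for $\varphi\in\mathcal T$ if
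$$
\sup_{\theta\in\Theta}E\varphi(T^\theta_{n,n})-E\varphi(T^{\theta^n}_{n,n})\to0 .
$$

A *rule* is a Borel map $\pi:[0,1)\times\mathbb R\to\{1,\dots,K\}$. It generates the strategy $\theta^{n,\pi}$, which plays arm $\pi(\frac{m-1}n,T_{m-1,n})$ in round $m\le n$. The proportion of rounds in which a strategy $\theta^n$ departs from $\pi$ is
$$
d_n(\pi)=\frac1n\,\#\Big\{m\le n:\ \vartheta^n_m\ne\pi\big(\tfrac{m-1}n,T^{\theta^n}_{m-1,n}\big)\Big\}.
$$
A rule also defines a diffusion and its occupation times:
$$
dX^\pi_t=\mu_{\pi(t,X_t^\pi)}\,dt+s_{\pi(t,X_t^\pi)}\,dB_t,\quad X_0^\pi=0,\qquad A^{\pi,k}_t=\int_0^tI\{\pi(s,X^\pi_s)=k\}\,ds. \tag{2.1}
$$
A one-dimensional equation with bounded Borel coefficients and a uniformly positive diffusion coefficient has a weak solution, unique in law [24, Exercise 7.3.3]. Hence the law of $(X^\pi,A^\pi)$ is well defined.

The optimal rule comes from the following lemma.

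**Lemma 2.1.** *For $\varphi\in\mathcal T$ there is a bounded $H\in C^{1,2}([0,1)\times\mathbb R)$ satisfying*
$$
H_t+F(H_x,H_{xx})=0. \tag{2.2}
$$
*Its derivatives $H_t,H_x,H_{xx}$ are bounded on each strip $[0,1-\delta]\times\mathbb R$, $\delta>0$. Moreover, $H(t,x)\to\varphi(y)$ as $(t,x)\to(1,y)$, for every continuity point $y$ of $\varphi$.*

Fix such an $H$, and let $\pi_\varphi(t,x)$ be the smallest $k$ that maximizes $L_kH(t,x)$. We write $(X^\varphi,A^\varphi)$ for the corresponding solution of (2.1), and $\mathcal B_\varphi$ for the law of $X_1^\varphi$.

## 3. Main Results

### 3.1. The general strategic central limit theorem

**Theorem 3.1.** *Let $\varphi\in\mathcal T$.*

**(1)** *The strategies $\theta^{n,\pi_\varphi}$ are asymptotically optimal, and*
$$
\lim_{n\to\infty}\ \sup_{\theta\in\Theta}E\varphi(T_{n,n}^\theta)=H(0,0)=\int\varphi\,d\mathcal B_\varphi .
$$

**(2)** *For any sequence $\theta^n\in\Theta$, the following are equivalent:*

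- *(a) $(\theta^n)$ is asymptotically optimal for $\varphi$;*
- *(b) $d_n(\pi_\varphi)\to0$ in probability;*
- *(c) $(X^n,A^n)$ converges in law to $(X^\varphi,A^\varphi)$ in $C([0,1];\mathbb R^{1+K})$;*
- *(d) $T^{\theta^n}_{n,n}$ converges in law to $\mathcal B_\varphi$.*

**(3)** *For almost every $t$, the set of $x$ at which $k\mapsto L_kH(t,x)$ has more than one maximizer is locally finite. The function $\pi_\varphi(t,\cdot)$ is constant on each interval that avoids this set.*

**Remark 3.1.** Convergence of the values in (1) is known for continuous $\varphi$ [6]. The new content is the limit law, the characterization of all asymptotically optimal strategies, and the threshold structure. In particular, strategies that are exactly optimal for each finite horizon satisfy a central limit theorem. For general $\varphi$ the thresholds are determined through (2.2), and we do not claim a closed formula for them.

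**Remark 3.2.** The variances must be positive. Let one arm pay $0$, let the other pay $\pm1$ with equal probabilities, and take $\varphi=I_{[-1,1]}$. Always playing the first arm is optimal. For large $n$, so is playing the second arm until $|T_{m,n}|\ge1/2$ and the first arm afterwards. The two limits differ.

Boundedness cannot simply be dropped either. For $\varphi(x)=x$ and equal means, every strategy is optimal.

### 3.2. Straight thresholds

Let $K=2$ and $c,\nu\in\mathbb R$, and put $\ell(t)=c-(1-t)\nu$. Let $\theta^{n,c,\nu}$ be generated by the rule that plays arm 1 if $x\le\ell(t)$ and arm 2 otherwise. The strategy of [7] has $\nu=(\mu_1+\mu_2)/2$.

Let $\mathcal T_1=\mathcal T$ if $\sigma_1=\sigma_2$. Otherwise let $\mathcal T_1$ consist of the functions in $\mathcal T$ with a bounded, uniformly continuous derivative. For $\varphi\in\mathcal T_1$ define
$$
\psi=(\mu_1-\mu_2)\varphi+(a_1-a_2)\varphi', \tag{3.1}
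$$
omitting the last term if $a_1=a_2$. For $r>0$ put
$$
g_1(r)=\psi(c-s_1r),\qquad g_2(r)=\psi(c+s_2r),
$$
and let
$$
\alpha_1=\frac{\nu-\mu_1}{s_1},\qquad \alpha_2=\frac{\mu_2-\nu}{s_2}.
$$

**Theorem 3.2.** *The strategies $\theta^{n,c,\nu}$ are asymptotically optimal for $\varphi\in\mathcal T_1$ if and only if both of the following hold.*

**(i)** *The functions $g_1$ and $g_2$ agree almost everywhere with nonincreasing functions.*

**(ii)** *For every $\lambda>0$, with $\zeta_i=\sqrt{\alpha_i^2+2\lambda}-\alpha_i$,*
$$
\zeta_1\int_0^\infty e^{-\zeta_1r}g_1(r)\,dr=\zeta_2\int_0^\infty e^{-\zeta_2r}g_2(r)\,dr .
$$

Exactly one slope gives $\alpha_1=\alpha_2$. This slope and the common value are
$$
\nu_*=\frac{\mu_1s_2+\mu_2s_1}{s_1+s_2},\qquad \alpha=\frac{\mu_2-\mu_1}{s_1+s_2}.
$$
Put $s(y)=s_1$ for $y\le0$ and $s(y)=s_2$ for $y>0$. Let $\mathfrak n$ and $\Phi$ be the standard normal density and distribution function.

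**Corollary 3.1.** *Under $\theta^{n,c,\nu_*}$, the statistic $T_{n,n}$ converges in law. The density of the limit at $c+y$, $y\ne0$, is*
$$
\frac1{s(y)}\Big\{I_{\{yy_0>0\}}\big(1-e^{-2rr_0}\big)\mathfrak n(r-r_0-\alpha)+\frac{2s(-y)}{s_1+s_2}\,e^{2\alpha r}\big[\mathfrak n(r+r_0+\alpha)-\alpha\Phi(-r-r_0-\alpha)\big]\Big\}, \tag{3.2}
$$
*where $y_0=\nu_*-c$, $r=|y|/s(y)$ and $r_0=|y_0|/s(y_0)$.*

*These strategies are asymptotically optimal for $\varphi\in\mathcal T_1$ if and only if there is a nonincreasing $g$ such that*
$$
\psi(c-s_1r)=\psi(c+s_2r)=g(r)\quad\text{for almost every }r>0. \tag{3.3}
$$
*In that case every asymptotically optimal sequence has the limit density (3.2).*

**Remark 3.3.** For $s_1=s_2=1$, (3.2) is the Bandit density $f^{\alpha,\nu_*,c}$ of [7], and (3.3) is the symmetry and monotonicity assumed there. This recovers Theorems 3.2 and 3.3 of [7]. For equal means, (3.3) describes S-shaped functions of the kind found in [5, 18].

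When $\mu_1\ne\mu_2$, every nonconstant, bounded, uniformly continuous $\psi$ comes from a member of $\mathcal T_1$, namely
$$
\varphi(x)=\frac1{\mu_1-\mu_2}\int_0^\infty\psi\Big(x-\frac{a_1-a_2}{\mu_1-\mu_2}\,u\Big)e^{-u}\,du. \tag{3.4}
$$
So (3.3) yields many explicitly solvable cases in which both means and variances differ. The diffusion behind (3.2) is a rescaled skew Brownian motion with bang-bang drift, whose density is known [9]. For other slopes the density is available in integral form [8].

**Corollary 3.2.** *Suppose $\mu_1\ne\mu_2$. The strategies $\theta^{n,c,\nu}$ are asymptotically optimal for some $\varphi\in\mathcal T_1$ if and only if $\nu=\nu_*$ or $\alpha_1+\alpha_2\ge0$.*

**Remark 3.4.** For a common variance, $\alpha_1+\alpha_2$ has the sign of $\mu_2-\mu_1$, so the two cases of [7] behave differently. If $\mu_1>\mu_2$ (the spike case), a straight threshold is optimal only when its slope is $(\mu_1+\mu_2)/2$ and $\varphi$ is, almost everywhere, symmetric and nonincreasing in $|x-c|$. If $\mu_1<\mu_2$ (the binormal case), every slope is optimal for some test function.

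## 4. Applications

### 4.1. Unknown order of the arms

The optimality theorem of [7] depends on knowing which arm is which. Suppose instead that the player knows the list of pairs $(\mu_k,\sigma_k)$, but not their assignment to the arms.

The player pulls each arm $\lfloor\sqrt n\rfloor$ times and chooses the assignment closest to the sample means and variances. From then on the player follows $\pi_\varphi$, computing $T_{m,n}$ from that assignment. By the law of large numbers the assignment is correct with probability tending to one, and in that event $d_n(\pi_\varphi)\le K/\sqrt n$. By Theorem 3.1, this one procedure is asymptotically optimal, with limit $\mathcal B_\varphi$, under all $K!$ assignments.

### 4.2. Allocation and average reward

Under every asymptotically optimal sequence, the proportions of rounds given to the arms converge in law to $A_1^\varphi$. Consequently the average reward converges in law to $\sum_k\mu_kA_1^{\varphi,k}$.

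If $(\mu_k,\sigma_k^2)$ is not a vertex of the convex hull of all the pairs, then $k$ is never the only maximizer of $L_kH$. Theorem 3.1(3) and Lemma 5.4 then give $A^{\varphi,k}=0$. It was shown in [6] that such arms can be discarded. We obtain the converse: every asymptotically optimal sequence uses them only $o(n)$ times, in probability.

### 4.3. The $G$-normal distribution

For $\varphi\in C_b(\mathbb R)$ let $\hat{\mathbb E}[\varphi]=\lim_n\sup_\theta E\varphi(T^\theta_{n,n})$. When all means vanish, (2.2) is the $G$-heat equation and $\hat{\mathbb E}$ is Peng's $G$-normal distribution with variance interval $[2\underline a,2\overline a]$. Call a probability measure $Q$ *dominated* if $\int\chi\,dQ\le\hat{\mathbb E}[\chi]$ for all $\chi\in C_b(\mathbb R)$.

**Corollary 4.1.** *Let $\varphi\in C_b(\mathbb R)$ be nonconstant. Then $\mathcal B_\varphi$ is the only dominated $Q$ with $\int\varphi\,dQ=\hat{\mathbb E}[\varphi]$. Moreover,*
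$$
\frac d{d\varepsilon}\hat{\mathbb E}[\varphi+\varepsilon\chi]\Big|_{\varepsilon=0}=\int\chi\,d\mathcal B_\varphi,\qquad \chi\in C_b(\mathbb R).
$$

Thus the responsive distribution of [20] is the derivative of the nonlinear expectation, and does not depend on the choice of optimal control.

## 5. Proofs

### 5.1. Proof of Lemma 2.1

We use the following classical facts; see [15, Section 6.4] and [21, Appendix C].

- For bounded uniformly continuous $\varphi$, equation (2.2) has a unique bounded solution $H^\varphi\in C([0,1]\times\mathbb R)\cap C^{1,2}([0,1)\times\mathbb R)$ with terminal value $\varphi$.
- Bounded subsolutions and supersolutions in this class satisfy the comparison principle.
- On $[0,1-\delta]\times\mathbb R$, the derivatives $H^\varphi_t,H^\varphi_x,H^\varphi_{xx}$ are bounded and Hölder continuous. The bounds depend on $\varphi$ only through $\sup|\varphi|$.

For $\varphi\in\mathcal T$ put
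$$
\varphi_j^+(x)=\sup_y\{\varphi(y)-j|x-y|\},\qquad \varphi_j^-(x)=\inf_y\{\varphi(y)+j|x-y|\}.
$$
The functions $H^{\varphi_j^+}$ decrease to a function $H$. By the Arzelà–Ascoli theorem, $H$ solves (2.2) and has the stated bounds. Finally $H^{\varphi_j^-}\le H\le H^{\varphi_j^+}$, and $\varphi_j^\pm(y)\to\varphi(y)$ at every continuity point. This gives the terminal condition. ∎

### 5.2. Proof of the threshold structure

Here we prove Theorem 3.1(3). Put $u(t,x)=H(1-t,x)$, so that $u_t=F(u_x,u_{xx})$. Write $\|\cdot\|$ for the norm of $L^2(\mathbb R)$.

For a compact interval $J$, let $\mathcal W(J)$ be the space of $f$ with $f,f_x,f_{xx},f_t\in L^2(J\times\mathbb R)$. It embeds continuously in $C(J;W^{1,2}(\mathbb R))$, and smooth functions with compact support in $x$ are dense in it. Its members satisfy $\frac d{dt}\|f_x\|^2=-2\int f_{xx}f_t\,dx$.

We shall consider the inequality
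$$
|f_t-af_{xx}|\le C_0(|f|+|f_x|)\quad\text{a.e.}, \tag{5.1}
$$
where $a(t,x)$ is measurable and $\underline a\le a\le\overline a$.

**Lemma 5.1.** *Let $z$ be a linear combination of $u_t$ and $u_x$, and let $J\subset(0,1)$ be a compact interval. Then $z/\cosh x$ belongs to $\mathcal W(J)$ and satisfies an inequality (5.1).*

*Proof.* Take a slightly larger interval $J'=[t_0,t_1]\subset(0,1)$. Let $z^h$ be a difference quotient of $u$ in $t$ or in $x$, with small step $h$. These functions are bounded on $J'\times\mathbb R$ uniformly in $h$.

The function $F$ is Lipschitz in $p$, and its difference quotients in $r$ lie in $[\underline a,\overline a]$. Hence $f=z^h/\cosh x\in\mathcal W(J')$ satisfies (5.1) with $C_0$ independent of $h$. It follows that
$$
\tfrac d{dt}\|f_x\|^2\le-\underline a\|f_{xx}\|^2+C(\|f\|^2+\|f_x\|^2).
$$
Using $\|f_x\|^2\le\|f\|\|f_{xx}\|$ and Young's inequality, we obtain
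$$
\tfrac d{dt}\big[(t-t_0)^2\|f_x\|^2\big]\le-\tfrac{\underline a}2(t-t_0)^2\|f_{xx}\|^2+C\|f\|^2 .
$$
Integrating and using (5.1) bounds $f$ in $\mathcal W(J)$ uniformly in $h$. Letting $h\to0$ gives $z/\cosh x\in\mathcal W(J)$.

In particular, each $u_t-L_ku$ belongs to $W^{1,2}_{\rm loc}((0,1)\times\mathbb R)$. The gradient of a Sobolev function vanishes almost everywhere on its zero set. Therefore $z_t=L_kz$ almost everywhere on $\{\pi_\varphi(1-t,x)=k\}$, which gives (5.1). ∎

When the variances differ, the coefficient $a$ jumps, so Angenent's theorem on zero sets [1] does not apply. We prove the statement we need directly. The functional in the proof is a Lyapunov functional of the type constructed by Zelenyak [27] and Matano [17].

**Lemma 5.2.** *Let $f\in\mathcal W(J)$ satisfy (5.1). For almost every $t\in J$, either $f(t,\cdot)\equiv0$, or $f(t,\cdot)$ is a $C^1$ function with only simple zeros.*

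*Proof.* We may assume $J=[0,T]$ and $\|f(t)\|^2+\|f_x(t)\|^2\le1$ for all $t$, so that $|f|\le1$. For an integer $\kappa\ge1$ set
$$
w=e^{\kappa^2-x^2}f,\qquad \langle w\rangle=\sqrt{1+w^2},\qquad \rho=\sqrt{\kappa^2\langle w\rangle^2+w_x^2},\qquad q=\frac{w_x}{\kappa\langle w\rangle},
$$
and
$$
D_\kappa(t)=\int\frac{w_{xx}^2}{\rho^2}\,dx .
$$
Constants below do not depend on $\kappa$ or $t$.

*Step 1: elementary bounds.* By (5.1), the function $\mathcal R=w_t-aw_{xx}$ satisfies
$$
|\mathcal R|\le C\big((1+|x|)|w_x|+(1+x^2)|w|\big).
$$
For $|x|\le2\kappa$ we therefore have
$$
|\mathcal R|+\kappa^2|w|\le C\kappa\rho,\qquad |\operatorname{arsinh}w|\le C\kappa^2,\qquad 0\le\log(\rho/\kappa)\le C\kappa^2+f_x^2 .
$$
For $|x|>2\kappa$ we have $e^{\kappa^2-x^2}\le e^{-3x^2/4}$, and hence
$$
|\mathcal R|+\kappa^2|w|+|w_x|\le Ce^{-x^2/2}(|f|+|f_x|).
$$
Since $\rho\ge1$, integration over the two regions gives
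$$
\int\Big(\frac{\mathcal R^2+\kappa^4w^2}{\rho^2}+\log\frac\rho\kappa+|\operatorname{arsinh}w|\Big)dx\le C\kappa^3,\qquad \int(\operatorname{arsinh}w)^2dx\le C\kappa^5. \tag{5.2}
$$
Direct differentiation gives
$$
(\log\rho)_x=\frac{w_x(w_{xx}+\kappa^2w)}{\rho^2},\qquad (\arctan q)_x=\frac{\kappa\big(\langle w\rangle w_{xx}-ww_x^2/\langle w\rangle\big)}{\rho^2}.
$$
Consequently
$$
\max\{|(\log\rho)_x|,\ |(\arctan q)_x|\}\le|w_{xx}|/\rho+\kappa. \tag{5.3}
$$

*Step 2: a differential inequality.* Regard $\Xi=q\arctan q-\log(\rho/\kappa)$ as a function of $w$ and $p=w_x$. Then
$$
\Xi_p=\frac{\arctan q}{\kappa\langle w\rangle},\qquad \Xi_w=-\frac{(1+q\arctan q)w}{\langle w\rangle^2},\qquad \Xi_{pp}=\frac1{\rho^2},\qquad \Xi_w-p\,\Xi_{wp}=-\frac{\kappa^2w}{\rho^2}.
$$
Since $\Xi(0,0)=0$ and $|\Xi_w|+|\Xi_p|\le C(|w|+|p|)$, the functional $\mathcal E=\int\Xi(w,w_x)\,dx$ is continuous on $W^{1,2}(\mathbb R)$. For smooth $w$ with compact support in $x$, integration by parts gives
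$$
\mathcal E'(t)=-\int\frac{(w_{xx}+\kappa^2w)\,w_t}{\rho^2}\,dx .
$$
The integrated identity extends to $w\in\mathcal W(J)$ by density, because $\rho^{-2}$ stays bounded and converges in measure along the approximation. Substituting $w_t=aw_{xx}+\mathcal R$ and using (5.2), we find
$$
\mathcal E'\le-\tfrac{\underline a}2D_\kappa+C\kappa^3. \tag{5.4}
$$

*Step 3: bounds on $\mathcal E$.* By (5.2), $\mathcal E\ge-C\kappa^3$ at every time. For an upper bound, note that $q=\kappa^{-1}(\operatorname{arsinh}w)_x$. For almost every $t$, integration by parts, (5.2) and (5.3) give
$$
\mathcal E\le\int q\arctan q\,dx=-\frac1\kappa\int(\operatorname{arsinh}w)\,(\arctan q)_x\,dx\le C\kappa^{3/2}D_\kappa^{1/2}+C\kappa^3 .
$$
With (5.4) and Young's inequality, this yields
$$
(t^2\mathcal E)'\le-\tfrac{\underline a}4t^2D_\kappa+C\kappa^3 .
$$
Integrating and using the lower bound on $\mathcal E(T)$, we conclude that
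$$
\int_0^Tt^2D_\kappa(t)\,dt\le C\kappa^3 .
$$

*Step 4: conclusion.* By Fatou's lemma, almost every $t$ satisfies $\liminf_\kappa\kappa^{-3}D_\kappa(t)<\infty$. Almost every $t$ also has $f(t,\cdot)\in W^{2,2}(\mathbb R)\subset C^1(\mathbb R)$. Fix a time with both properties.

Suppose $f=f_x=0$ at $x_0$, while $f\ne0$ at $x_1$. Then $\rho(x_0)=\kappa$ and $\rho(x_1)\ge\kappa|w(x_1)|$. By (5.3),
$$
\kappa^2-x_1^2+\log|f(t,x_1)|\le\log\frac{\rho(x_1)}{\rho(x_0)}\le|x_1-x_0|^{1/2}D_\kappa(t)^{1/2}+\kappa|x_1-x_0| .
$$
The right side is $O(\kappa^{3/2})$ along a sequence $\kappa\to\infty$. This is a contradiction. ∎

The next proof uses the Dirichlet quotient method of Bardos and Tartar [2], with a quotient adapted to a doubly nonlinear equation as in Hynd and Lindgren [13].

**Lemma 5.3.** *For every $t\in(0,1]$, the function $u(t,\cdot)$ is nonconstant.*

*Proof.* Suppose otherwise. After subtracting a constant, $u(t_1,\cdot)\equiv0$ for some $t_1$. Since $\varphi\in\mathcal T$, there is $t_0\in(0,t_1)$ with $u(t_0,\cdot)\not\equiv0$. We may take $t_1$ to be the first time after $t_0$ at which $u$ vanishes identically.

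Let $\Gamma$ be the inverse of $F(0,\cdot)$. Thus $\Gamma(y)=y/\overline a$ for $y\ge0$, and $\Gamma(y)=y/\underline a$ for $y\le0$. The equation for $u$ gives $|\Gamma(u_t)-u_{xx}|\le C|u_x|$. As $\Gamma$ is positively homogeneous, $f=u/\cosh x\in\mathcal W([t_0,t_1])$ satisfies
$$
\Gamma(f_t)=f_{xx}+\mathcal R,\qquad |\mathcal R|\le C(|f|+|f_x|).
$$
On $[t_0,t_1)$ define
$$
N=-\int f\,\Gamma(-f)\,dx,\qquad \Lambda=\|f_x\|^2/N,\qquad v=f_t+\Lambda f .
$$
Then $N$ is comparable to $\|f\|^2$, and
$$
N'=-2\int\Gamma(-f)f_t\,dx,\qquad \int\big(\Gamma(-\Lambda f)-f_{xx}\big)f\,dx=0 .
$$
Hence
$$
\tfrac12N\Lambda'=\int\big(\Gamma(-\Lambda f)-f_{xx}\big)f_t\,dx=\int\big(\Gamma(-\Lambda f)-\Gamma(f_t)+\mathcal R\big)v\,dx\le-\frac{\|v\|^2}{\overline a}+\|\mathcal R\|\|v\| .
$$
It follows that
$$
\Lambda'+\frac{\|v\|^2}{\overline aN}\le C(1+\Lambda).
$$
By Gronwall's inequality, $\Lambda$ is bounded and $\|v\|^2/N$ is integrable on $[t_0,t_1)$. Finally,
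$$
(\log N)'=-2\Lambda-\frac2N\int\Gamma(-f)v\,dx\ge-2\Lambda-\frac{C\|v\|}{\sqrt N}.
$$
The right side is integrable, which contradicts $N(t)\to0$ as $t\uparrow t_1$. ∎

*Proof of Theorem 3.1(3).* Fix $j\ne k$, and consider a point at which both arms are maximizers, so that $L_ju=L_ku=u_t$.

If $a_j=a_k$, then $\mu_j\ne\mu_k$, so $z_{jk}:=u_x$ vanishes there. Otherwise $z_{jk}:=u_t-\gamma u_x$ vanishes there, where
$$
\gamma=\mu_j-a_j\frac{\mu_j-\mu_k}{a_j-a_k}.
$$

We claim that $z_{jk}(t,\cdot)\not\equiv0$ for every $t\in(0,1)$. In the first case this is Lemma 5.3. In the second, suppose that $F(u_x,u_{xx})=\gamma u_x$ on $\mathbb R$ at some time. Then $|u_{xx}|\le C|u_x|$. By Gronwall's inequality and Lemma 5.3, $u_x$ has no zero, so it has a constant sign $\epsilon$. Homogeneity gives
$$
F(\epsilon,u_{xx}/|u_x|)=\gamma\epsilon .
$$
Since $F(\epsilon,\cdot)$ is strictly increasing, $u_{xx}/u_x$ is constant. Thus $u_x=C_1e^{C_2x}$ with $C_1\ne0$, which is impossible for bounded $u$.

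By Lemmas 5.1 and 5.2, for almost every $t$ each $z_{jk}(t,\cdot)$ has only simple zeros. These zeros form a locally finite set that contains all ties. Wherever the maximizer is unique, it is locally constant by continuity. ∎

In particular, Fubini's theorem shows that $\pi_\varphi$ is locally constant outside a Lebesgue-null subset of $[0,1)\times\mathbb R$.

### 5.3. Proof of the strategic central limit theorem

We use the weak convergence method for controlled chains [16].

**Lemma 5.4.** *For any $\theta^n\in\Theta$, the sequence $(X^n,A^n)$ is tight. Every limit point $(X,A)$ has the following properties.*

**(1)** *The $A^k$ are nondecreasing and $\sum_kA^k_t=t$. The process $M=X-\sum_k\mu_kA^k$ is a continuous martingale in the filtration of $(X,A)$, with quadratic variation $\sum_ks_k^2A^k$.*

**(2)** *For every Lebesgue-null Borel set $\mathcal N$, we have $\int_0^1I_{\mathcal N}(t,X_t)\,dt=0$ almost surely.*

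**(3)** *The law of $X_1$ has no atoms.*

*Proof.* (1) Let $M^n$ be the linear interpolation of the martingale
$$
m/n\mapsto\frac1{\sigma\sqrt n}\sum_{i\le m}\big(Z^{\theta^n}_i-\mu_{\vartheta^n_i}\big).
$$
Then $X^n=\sum_k\mu_kA^{n,k}+(1+\sigma/\sqrt n)M^n$.

We may assume that after round $n$ the strategy cycles through the arms. Since selections are predictable, the successive rewards taken from a given arm $k$ are i.i.d. Let $S^{n,k}$ be their standardized polygonal partial sum process on $[0,1]$. Then
$$
M^n_t=\sum_ks_kS^{n,k}(A^{n,k}_t).
$$
The $A^{n,k}$ are 1-Lipschitz, so Donsker's theorem gives tightness.

The variables $\sup_t|S^{n,k}(t)|^2$ are uniformly integrable, by the central limit theorem and Doob's inequality. Hence so are the variables $\sup_t|M_t^n|^2$. The martingale properties of $M^n$ and $(M^n)^2-\sum_ks_k^2A^{n,k}$ on the grid therefore pass to the limit.

(2) By (1), $X$ is an Itô process with bounded coefficients and a uniformly positive diffusion coefficient. Krylov's estimate [14, Section 2.3] gives
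$$
E\int_0^1|f(t,X_t)|\,dt\le C\|f\|_{L^2([0,1]\times\mathbb R)}
$$
for Borel $f$. Take $f=I_{\mathcal N}$.

(3) We use a Gaussian supersolution, as in [12]. Fix $y\in\mathbb R$ and $\varepsilon>0$. Put $\gamma=1/(8\overline a)$, $\beta=2\underline a\gamma$, $\tau=1-t+\varepsilon^2$, and
$$
G(t,x)=\tau^{-\beta}e^{-\gamma(x-y)^2/\tau}.
$$
With $\xi=(x-y)/\tau$,
$$
\frac{G_t+L_kG}{G}=\frac{\beta-2a_k\gamma}\tau-\gamma(1-4a_k\gamma)\xi^2-2\gamma\mu_k\xi\le2\gamma\mu_k^2 .
$$
Itô's formula gives $EG(1,X_1)\le CG(0,0)\le C$. Hence $P(X_1=y)\le C\varepsilon^{2\beta}$ for every $\varepsilon>0$. ∎

**Lemma 5.5.** *Let $\pi$ be a rule that is locally constant outside a null set. For a limit point $(X,A)$ put*
$$
d=\sum_k\int_0^1I\{\pi(t,X_t)\ne k\}\,dA_t^k .
$$
*The following are equivalent:*

- *$d_n(\pi)\to0$ in probability;*
- *every limit point has $d=0$ almost surely;*
- *$(X^n,A^n)$ converges in law to $(X^\pi,A^\pi)$.*

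*Proof.* With $t_n=\lfloor nt\rfloor/n$,
$$
d_n(\pi)=\sum_k\int_0^1I\{\pi(t_n,X^n_{t_n})\ne k\}\,dA_t^{n,k}.
$$
Along a convergent subsequence, Skorokhod's representation lets us assume almost sure uniform convergence. By Lemma 5.4(2), the integrands converge for almost every $t$, hence in $L^1[0,1]$. The densities of the $A^{n,k}$ lie in $[0,1]$ and converge weak-$*$. Thus $d_n(\pi)\to d$, which proves the first equivalence.

Since $\sum_kA_t^k=t$, the condition $d=0$ says that $dA^k_t=I\{\pi(t,X_t)=k\}\,dt$ for each $k$. By Lemma 5.4(1), this means that $(X,A)$ is a weak solution of (2.1). Uniqueness in law gives the second equivalence. ∎

*Proof of Theorem 3.1(1) and (2).* Put $\Delta_k=F(H_x,H_{xx})-L_kH\ge0$. Let $(X,A)$ be a limit point for an arbitrary sequence of strategies.

By Lemma 5.4(3), $X_1$ is almost surely a continuity point of $\varphi$. Therefore $E\varphi(T^{\theta^n}_{n,n})\to E\varphi(X_1)$ along the subsequence, and $H(t,X_t)\to\varphi(X_1)$ almost surely as $t\uparrow1$. Apply Itô's formula on $[0,1-\delta]$ and let $\delta\downarrow0$. This gives
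$$
E\varphi(X_1)=H(0,0)-E\sum_k\int_0^1\Delta_k(t,X_t)\,dA_t^k. \tag{5.5}
$$
Taking strategies within $1/n$ of the supremum shows that
$$
\limsup_{n\to\infty}\ \sup_\theta E\varphi(T^\theta_{n,n})\le H(0,0).
$$
The strategies $\theta^{n,\pi_\varphi}$ have $d_n(\pi_\varphi)=0$. By Lemma 5.5 their limit is $(X^\varphi,A^\varphi)$, for which the last term of (5.5) vanishes. This proves (1).

Consequently, (a) holds exactly when that term vanishes for every limit point. Outside the null set of ties, $\Delta_k>0$ if and only if $k\ne\pi_\varphi$. By Lemma 5.4(2), the term therefore vanishes exactly when $d=0$ almost surely. Lemma 5.5 now shows that (a), (b) and (c) are equivalent.

Clearly (c) implies (d). Since $\mathcal B_\varphi$ has no atoms, (d) and part (1) imply (a). ∎

*Proof of Corollary 4.1.* Let $\varepsilon_j\to0$ be nonzero and small enough that each $\varphi_j=\varphi+\varepsilon_j\chi$ is nonconstant. By Theorem 3.1 there are increasing horizons $n_j$ and strategies with two properties:

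- $E\varphi_j(T_{n_j,n_j})\ge\hat{\mathbb E}[\varphi_j]-1/j$;
- the law of $T_{n_j,n_j}$ is within $1/j$ of $\mathcal B_{\varphi_j}$ in the Prokhorov metric.

Use $\theta^{n,\pi_\varphi}$ at all other horizons. The resulting sequence is asymptotically optimal for $\varphi$, because $\varphi_j\to\varphi$ uniformly. Hence $\mathcal B_{\varphi_j}\to\mathcal B_\varphi$ weakly.

All these laws are dominated, since they are limits under strategies. Therefore
$$
\varepsilon_j\int\chi\,d\mathcal B_\varphi\le\hat{\mathbb E}[\varphi_j]-\hat{\mathbb E}[\varphi]\le\varepsilon_j\int\chi\,d\mathcal B_{\varphi_j},
$$
which gives the derivative. The left inequality also holds with any dominated maximizer $Q$ in place of $\mathcal B_\varphi$. Using both signs of $\varepsilon_j$, we get $\int\chi\,dQ=\int\chi\,d\mathcal B_\varphi$ for all $\chi$. ∎

### 5.4. Proofs for straight thresholds

We recall some standard formulas [11]. Let $\mathfrak n_\tau$ be the $N(0,\tau)$ density. Brownian motion on $[0,\infty)$ with drift $\alpha$, respectively reflected and killed at $0$, has transition densities
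$$
\begin{aligned}
p^N_\tau(r_0,r)&=\mathfrak n_\tau(r-r_0-\alpha\tau)+e^{2\alpha r}\mathfrak n_\tau(r+r_0+\alpha\tau)-2\alpha e^{2\alpha r}\int_{r+r_0}^\infty\mathfrak n_\tau(v+\alpha\tau)\,dv,\\
p^D_\tau(r_0,r)&=\mathfrak n_\tau(r-r_0-\alpha\tau)-e^{2\alpha r}\mathfrak n_\tau(r+r_0+\alpha\tau).
\end{aligned}\tag{5.6}
$$
The reflected process is pathwise nondecreasing in its starting point. If it starts at $0$, its value at an independent exponential time of rate $\lambda$ is exponential with rate $\sqrt{\alpha^2+2\lambda}-\alpha$.

*Proof of Theorem 3.2.*

*Step 1: the meaning of (ii).* Let $V_i(\tau,r)$ be the expectation of $g_i$ at time $\tau$ for the reflected process with drift $\alpha_i$ started at $r$. By (5.6), $V_i$ is bounded, and it is smooth with bounded derivatives on $[\delta,1]\times[0,\infty)$ for each $\delta>0$. It solves
$$
\partial_\tau V_i=\tfrac12\partial_r^2V_i+\alpha_i\partial_rV_i,\qquad \partial_rV_i(\tau,0)=0, \tag{5.7}
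$$
and takes the initial value $g_i$ at continuity points.

The two sides of (ii) equal $\lambda\int_0^\infty e^{-\lambda\tau}V_i(\tau,0)\,d\tau$, for $i=1,2$. By (5.6), $V_i(\cdot,0)$ extends holomorphically to $\operatorname{Re}\tau>0$. Hence (ii) is equivalent to
$$
V_1(\tau,0)=V_2(\tau,0),\qquad 0<\tau<1. \tag{5.8}
$$

*Step 2: the switching function.* Put
$$
h=(\mu_1-\mu_2)H+(a_1-a_2)H_x,
$$
so that $h_x=L_1H-L_2H$. We claim that $h$ is bounded and has terminal value $\psi$ at continuity points. This is clear if $a_1=a_2$.

Otherwise, sublinearity of $F$ shows that $\pm(H(t,x+\varepsilon)-H(t,x))/\varepsilon$ are subsolutions of (2.2). Their terminal values converge uniformly to $\pm\varphi'$ as $\varepsilon\downarrow0$. Comparison gives $-H^{-\varphi'}\le H_x\le H^{\varphi'}$, which proves the claim.

By Lemma 5.1, $h/\cosh x\in\mathcal W(J)$ for compact intervals $J\subset(0,1)$. Equation (2.2) reads $H_t+L_2H+(h_x)^+=0$. Applying $(\mu_1-\mu_2)+(a_1-a_2)\partial_x$ to it gives
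$$
h_t+\big(\mathsf A(h_x)\big)_x+\mathsf B(h_x)=0, \tag{5.9}
$$
where $\mathsf A(p)=a_1p^+-a_2p^-$ and $\mathsf B(p)=\mu_1p^+-\mu_2p^-$.

Let $\pi$ be the straight threshold rule. By Lemma 5.5 and (5.5), $\theta^{n,c,\nu}$ is asymptotically optimal exactly when
$$
E\int_0^1\Delta_{\pi(t,X^\pi_t)}(t,X^\pi_t)\,dt=0 .
$$
For $t>0$, the law of $X^\pi_t$ charges every open interval, by the support theorem for uniformly nondegenerate Itô processes with bounded coefficients [3, Section I.8]. Since $h_x$ is continuous, asymptotic optimality is therefore equivalent to
$$
h_x(t,x)\ge0\ \text{ for }x\le\ell(t),\qquad h_x(t,x)\le0\ \text{ for }x\ge\ell(t),\qquad 0<t<1. \tag{5.10}
$$

*Step 3: sufficiency.* Assume (i) and (ii), and define
$$
\tilde h(t,x)=\begin{cases}V_1\big(1-t,(\ell(t)-x)/s_1\big),&x\le\ell(t),\\ V_2\big(1-t,(x-\ell(t))/s_2\big),&x>\ell(t).\end{cases}
$$
By (5.7) and (5.8), $\tilde h$ and $\tilde h_x$ are continuous across the line, and $\tilde h_x=0$ on it. By (i), each $V_i$ is nonincreasing in $r$, so $\tilde h$ satisfies (5.10). Moreover, $\tilde h_t+L_1\tilde h=0$ to the left of the line, and $\tilde h_t+L_2\tilde h=0$ to the right. Thus $\tilde h$ solves (5.9).

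Put $v=h-\tilde h$ and $\eta=\cosh^{-2}x$. Since $\mathsf A$ has slopes in $[\underline a,\overline a]$ and $|\eta'|\le2\eta$,
$$
-\frac12\frac d{dt}\int v^2\eta\,dx\le-\underline a\int v_x^2\eta\,dx+C\int|v||v_x|\eta\,dx\le C\int v^2\eta\,dx. \tag{5.11}
$$
By dominated convergence, $\int v^2\eta\,dx\to0$ as $t\uparrow1$. Gronwall's inequality gives $h=\tilde h$, and (5.10) follows.

*Step 4: necessity.* Assume (5.10). Then $h_x=0$ on the line. By (5.9), the functions
$$
U_1(\tau,r)=h(1-\tau,\ell(1-\tau)-s_1r),\qquad U_2(\tau,r)=h(1-\tau,\ell(1-\tau)+s_2r)
$$
are bounded solutions of (5.7), with initial values $g_1$ and $g_2$ almost everywhere.

The estimate (5.11) applies in the same way to $U_i-V_i$ on the half-line, where the Neumann condition removes the boundary term. Hence $U_i=V_i$. Since $U_1(\tau,0)=U_2(\tau,0)$, we obtain (5.8), and so (ii). Each $U_i(\tau,\cdot)$ is nonincreasing, and letting $\tau\downarrow0$ gives (i). ∎

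*Proof of Corollary 3.1.* Here $\zeta_1=\zeta_2$. By uniqueness of Laplace transforms, (i) and (ii) reduce to (3.3). Convergence in law follows from Lemma 5.5, and the last assertion follows from Theorem 3.1. It remains to compute the density.

Let $Y_t=X^\pi_t-\ell(t)$, so that $Y_0=y_0$ and $X_1^\pi=c+Y_1$. Put $r(y)=|y|/s(y)$ and $\epsilon(y)=\operatorname{sgn}(y)s(y)$. For $g\in C_c^\infty(0,\infty)$, let $V^N$ and $V^D$ be the integrals of $g$ against the two kernels (5.6). The functions
$$
V^N(1-t,r(y))\qquad\text{and}\qquad \epsilon(y)V^D(1-t,r(y))
$$
are $C^1$ across $y=0$, have bounded piecewise derivatives, and satisfy the backward equation of $Y$ for $y\ne0$. By the Itô–Krylov formula [14, Section 2.10], they are martingales along $Y$.

Thus $r(Y_1)$ has densities $p_\pm$ on the events $\{\pm Y_1>0\}$, and
$$
p_++p_-=p_1^N(r_0,\cdot),\qquad s_2p_+-s_1p_-=\epsilon(y_0)\,p_1^D(r_0,\cdot).
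$$
Solving this system, we find that the density of $Y_1$ at $y$ is
$$
\frac1{s(y)}\Big\{I_{\{yy_0>0\}}\,p_1^D+\frac{s(-y)}{s_1+s_2}\big(p_1^N-p_1^D\big)\Big\}(r_0,r(y)).
$$
Substituting (5.6) gives (3.2). ∎

*Proof of Corollary 3.2.* Under (i), write $g_i(r)=b_i-m_i((0,r])$ almost everywhere, where $m_i$ is a finite positive measure on $(0,\infty)$. Put
$$
\mathcal L_i(p)=\int e^{(\alpha_i-p)r}\,m_i(dr).
$$
Integrate by parts in (ii) and let $\lambda\to\infty$. This shows that (ii) is equivalent to $b_1=b_2$ together with
$$
\mathcal L_1\big(\sqrt{\alpha_1^2+2\lambda}\big)=\mathcal L_2\big(\sqrt{\alpha_2^2+2\lambda}\big),\qquad\lambda>0. \tag{5.12}
$$

*Necessity.* Suppose that the strategies are asymptotically optimal for some $\varphi\in\mathcal T_1$, with $\nu\ne\nu_*$ and $\alpha_1+\alpha_2<0$. As (5.12) is symmetric in the indices, we may assume $\alpha_1<-|\alpha_2|$. With $\omega=(\alpha_1^2-\alpha_2^2)^{1/2}>0$, we have
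$$
\mathcal L_2(p)=\mathcal L_1\big(\sqrt{p^2+\omega^2}\big),\qquad p>|\alpha_2|.
$$
Since $\alpha_1<0$, the right side is real analytic and even on all of $\mathbb R$.

A finite abscissa of convergence of the Laplace transform of a positive measure is a singular point [26, Chapter II, Theorem 5b]. Hence $\mathcal L_2$ is finite and even on $\mathbb R$. It is strictly decreasing unless $m_2=0$, so $m_2=0$, and then $m_1=0$. Thus $\psi$ is constant almost everywhere. By (3.1) and boundedness, so is $\varphi$. This contradicts $\varphi\in\mathcal T$.

*Sufficiency.* If $\nu=\nu_*$, use (3.3) and (3.4). If $\alpha_1+\alpha_2\ge0$, we may assume $\alpha_1\ge|\alpha_2|$. Define $\omega\in[0,\alpha_1]$ as before. For $b>0$ and $p>\omega$, the modified Bessel function $I_1$ satisfies the classical identity
$$
e^{-b\sqrt{p^2-\omega^2}}=e^{-bp}+\int_b^\infty e^{-pr}\,\frac{\omega b\,I_1(\omega\sqrt{r^2-b^2})}{\sqrt{r^2-b^2}}\,dr .
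$$
Let $m_2$ be Lebesgue measure on $[1,2]$, and integrate this identity against $e^{\alpha_2b}m_2(db)$. We obtain a positive, absolutely continuous measure $m_1$ with
$$
\mathcal L_1(p)=\mathcal L_2\big(\sqrt{p^2-\omega^2}\big),\qquad p>\omega,
$$
which gives (5.12). Letting $p\downarrow\alpha_1$ shows that $m_1$ is finite.

With $b_1=b_2=0$, the resulting $\psi$ is nonconstant, bounded and uniformly continuous. Formula (3.4) supplies the required $\varphi$. ∎
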